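\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{How the Constraint Set Changes the Minimax Rate of\\ Sequential Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence of smooth, strongly convex stochastic problems is solved over a fixed compact convex set, using $K$ stochastic gradients of bounded second moment per time step. Successive minimizers are within a known distance $\rho$. In units where the strong convexity parameter and the moment bound equal one, the set is assumed to have diameter at most $1/2$, and $K\rho^2\le1$. For every such set, the smallest excess risk that can be maintained at all late time steps is characterized by a modulus of the set's normal cones. The upper and lower bounds agree up to factors, in the value and arguments of the modulus, that depend only on the condition number. The modulus is then evaluated. For $K=1$, a fixed condition number and $\rho\to0$, the optimal rate is $\rho^{2/3}\log^{2/3}(1/\rho)$ on polytopes and Euclidean balls, $\rho^{q/3}$ on $\ell_q$ balls with $1<q<2$ in dimension at least two, and $\rho^{4/9}$ on positive semidefinite matrices of fixed trace and order at least three. On the intersection of a cube and a suitable ball in $\R^3$ it is $\rho^{1/3}$, the worst rate possible. These lower bounds hold for all algorithms, even for quadratic objectives with identity Hessian and Gaussian noise.
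\end{abstract}

\section{Introduction}

Slowly varying estimation problems often come with constraints: the parameter is a vector of probabilities, a point in a box, or a covariance matrix. Following Wilson, Veeravalli and Nedi\'c \cite{WVN}, consider the problems
\begin{equation}\label{eq:problem}
\min_{x\in\X}\big\{f_n(x)\triangleq\E[\ell_n(x,z_n)]\big\},\qquad n=1,2,\ldots,
\end{equation}
where $\X\subset\R^d$ is compact and convex. The only link between the problems is that their minimizers satisfy
\begin{equation}\label{eq:drift}
\|x_{n+1}^*-x_n^*\|\le\rho.
\end{equation}
At time $n$ an algorithm draws $K_n$ samples and outputs $x_n\in\X$. It is judged by either the \emph{mean criterion} or the \emph{in high probability (IHP) criterion} of \cite{WVN}, which are respectively
\[
\E[f_n(x_n)]-f_n(x_n^*)\le\epsilon
\qquad\text{and}\qquad
\PP\{f_n(x_n)-f_n(x_n^*)>t\}\le r.
\]

With the averaged stochastic gradient descent (SGD) bound used in its experiments, the rule of \cite{WVN} asks for order $1/\epsilon$ samples per step, however small $\rho$ is. We determine how far this can be improved when $\rho$ is known and the condition number is bounded.

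There is a natural guess. With $K$ samples per step the minimizer can be located to within $\delta=(\rho/K)^{1/3}$, and if $\nabla f_n(x_n^*)=0$ this gives an excess risk of order $\delta^2$. Constraints might be expected to cost nothing more, since for a single problem the rate $1/K$ is attainable on every convex set \cite{RSS}.

The guess fails on every set with more than one point. At a boundary minimizer the excess risk contains the linear term $\ip{\nabla f_n(x_n^*)}{x-x_n^*}$. Condition \eqref{eq:drift} lets $\nabla f_n(x_n^*)$ jump within the normal cone, so this gradient must be learned from the current samples, which give accuracy $\gamma=K^{-1/2}$. The output must therefore lie close to every supporting hyperplane that the data leave plausible. Whether such a point exists is a question about the shape of $\X$.

Theorem~\ref{thm:mean} turns this observation into matching bounds, and Table~\ref{tab} lists the resulting rates. A cube and a ball are both among the easiest sets, while their intersection can be the hardest.

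\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Constraint set (up to scale) & Minimax excess risk & $K=1$\\
\hline
Polytope or Euclidean ball & $\delta^2\log^{2/3}(e\gamma/\delta)$ & $\rho^{2/3}\log^{2/3}(1/\rho)$\\
$\ell_q$ ball, $1<q<2$, $d\ge2$ & $\min\{\delta^q,\gamma\delta\}$ & $\rho^{q/3}$\\
$\{x\succeq0:\tr x=1\}$, order at least $3$ & $\min\{\delta^{4/3},\gamma\delta\}$ & $\rho^{4/9}$\\
$\{x\in[-1,1]^3:\|x\|^2\le2\}$ & $\gamma\delta$ & $\rho^{1/3}$\\
\hline
\end{tabular}
\caption{Rates under Assumptions A.1--A.3 for small $\delta$, up to constants that depend on the set and the condition number.}
\label{tab}
\end{table}

Section~\ref{sec:form} gives the assumptions and defines the modulus. Section~\ref{sec:track} states the general bounds for both criteria, and Section~\ref{sec:sets} evaluates them on particular sets. The proofs follow the references.

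\subsection{Related Work}

The closest work, apart from \cite{WVN}, is that of Cutler, Drusvyatskiy and Harchaoui \cite{CDH}. Under minimizer drift they show that proximal SGD achieves a mean squared distance of order $\rho^{2/3}$. They obtain the same order for the excess risk, with constraints allowed, under the stronger assumption that the \emph{gradients} drift slowly. They point out that a distance bound does not imply an excess risk bound. Our results show that no algorithm achieves their rate under \eqref{eq:drift} alone, and identify the rate that replaces it. The last-iterate bound in \cite{WVN} passes from distance to risk through an inequality of the form $f(x)-f(x^*)\le\frac M2\|x-x^*\|^2$. This holds when $\nabla f(x^*)=0$, but omits the linear term studied here.

Lower bounds under drift are available for dynamic regret with a variation budget \cite{BGZ,SHW}, for the distance to the minimizer with exact gradients \cite{MBD}, for scalar Gaussian tracking \cite{Kho}, and for unconstrained regression \cite{DR}. The last of these proves the rate $\delta^2$ using the standard ramp-shaped alternative, which we also use. For a single fixed problem, the effect of constraints on instance-dependent risk is studied in \cite{DuchiRuan,Kha}. We know of no earlier result in which the minimax tracking exponent depends on the shape of a fixed constraint set.

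Describing a minimax risk by a modulus of continuity goes back to Donoho and Liu \cite{DL}; see \cite{ZCDL} for stochastic optimization. Our lower bound hides a change of mean in rare large samples, a device from heavy-tailed mean estimation \cite{DLLO}. Our upper bound uses gradient clipping \cite{NNTJ,GDG}, an exponential inequality in the style of Catoni \cite{Cat}, the vector median of means \cite{NY,HS}, and the intersection of confidence sets \cite{Lep,DLLO}. To these we add a clipping threshold that falls after large gradients and then recovers, so that one run of SGD serves all confidence levels.

\section{Problem Formulation}\label{sec:form}

\subsection{Assumptions}

Let $\X$ be compact and convex with more than one point, let $\rho>0$, and let $K$ be a positive integer. An \emph{instance} is a sequence of problems \eqref{eq:problem}, fixed in advance, that satisfies \eqref{eq:drift} and the first two conditions below. The third condition concerns the parameters.
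\begin{description}
\item[A.1] On $\X$, each $f_n$ is $m$-strongly convex and has an $M$-Lipschitz gradient. We write $\kappa=M/m$.
\item[A.2] A query at $x\in\X$ at time $n$ uses a fresh independent sample and returns a random vector with mean $\nabla f_n(x)$ and second moment at most $G^2$.
\item[A.3] $G\ge2m\diam(\X)$ and $K\rho^2\le G^2/m^2$.
\end{description}
The moment bound $A+B\|x-x_n^*\|^2$ of \cite{WVN} implies A.2 with $G^2=A+B\diam^2(\X)$, and A.2 is its special case $B=0$. The first part of A.3 is mild, since A.1 and A.2 already force $G\ge m\diam(\X)/2$. The second part is the range in which past samples help, as explained after Theorem~\ref{thm:sets}.

We measure distances in units of $G/m$ and function values in units of $G^2/m$. From now on, therefore, $m=G=1$, $\diam(\X)\le1/2$, and
\[
\delta\triangleq(\rho/K)^{1/3}\ \le\ \gamma\triangleq K^{-1/2}\ \le\ 1.
\]

An algorithm knows $\X$, $\kappa$ and $\rho$ and may be randomized. It may choose $K_n$ from the data, including by a stopping rule within step $n$. It has \emph{budget} $K$ if $\limsup_n\E[K_n]\le K$ on every instance. The minimax risk is
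\[
R_\X(K,\rho)\triangleq\inf_{\text{budget }K}\ \sup_{\text{instances}}\ \limsup_{n\to\infty}\big(\E[f_n(x_n)]-f_n(x_n^*)\big).
\]
Lower bounds on $R_\X$ also apply to algorithms that must estimate $\rho$. The letters $c$ and $C$ denote positive universal constants whose values may change from line to line.

\subsection{A Modulus of the Constraint Set}

The pair $p_n\triangleq(x_n^*,\nabla f_n(x_n^*))$ lies in the compact set
\[
\Gamma\triangleq\big\{(y,g)\in\X\times\R^d:\ \|g\|\le1,\ \ip g{x-y}\ge0\text{ for all }x\in\X\big\}.
\]
For $p=(y,g)$ define $L(x;p)\triangleq\ip g{x-y}+\frac12\|x-y\|^2$. By A.1,
\begin{equation}\label{eq:sandwich}
L(x;p_n)\le f_n(x)-f_n(x_n^*)\le\kappa L(x;p_n)\qquad\text{for all }x\in\X.
\end{equation}
The ease of distinguishing $p=(y,g)$ from $p_0=(y_0,g_0)$ will be measured by
\[
D_{\delta,\gamma}(p,p_0)\triangleq\Big(\frac{\|y-y_0\|}{\delta}\Big)^3+\Big(\frac{\|g-g_0\|}{\gamma}\Big)^2.
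\]
The cube appears because a displacement $s$ takes $s/\rho$ steps to build up, and each step carries information of order $Ks^2$. For any positive arguments, define
\begin{equation}\label{eq:modulus}
\Omega_\X(\delta,\gamma)\triangleq\max_{p_0\in\Gamma}\ \min_{x\in\X}\ \max_{p\in\Gamma}\ L(x;p)\,e^{-D_{\delta,\gamma}(p,p_0)}.
\end{equation}
This is a deterministic quantity that depends only on the geometry of $\X$.

\section{Tracking Analysis on a General Set}\label{sec:track}

\subsection{Mean Criterion Analysis}

\begin{thm}\label{thm:mean}
Under A.1--A.3,
\[
\frac1{8e}\,\Omega_\X\Big(\frac\delta9,\frac\gamma9\Big)\ \le\ R_\X(K,\rho)\ \le\ C\kappa\,\Omega_\X(C\delta,C\kappa\gamma).
\]
The upper bound is attained at every $n\ge C/\rho$ with exactly $K$ samples per step. The lower bound holds for the loss $\frac12\|x-z\|^2$, even if the algorithm sees $z$. If $z$ is also required to be Gaussian with covariance $I/(4d)$, it holds with $1/(8e)$ and $1/9$ replaced by a constant $c_d>0$ that depends only on $d$.
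\end{thm}
\begin{proof}
See Sections~\ref{sec:lower} and~\ref{sec:upper}.
\end{proof}

\subsection{IHP Criterion Analysis}

Let $T_\X(K,\rho,r)$ be the infimum of those $t$ for which some algorithm with budget $K$ satisfies $\limsup_n\PP\{f_n(x_n)-f_n(x_n^*)>t\}\le r$ on every instance. Here the exponential weight in \eqref{eq:modulus} is replaced by a cutoff:
\[
\omega_\X(\delta,\gamma)\triangleq\sup_{p_0\in\Gamma}\ \min_{x\in\X}\ \max\{L(x;p):p\in\Gamma,\ D_{\delta,\gamma}(p,p_0)\le1\}.
\]

\begin{thm}\label{thm:ihp}
Suppose that A.1--A.3 hold and $0<r\le(6d+6)^{-2}$. With $\delta_r=\delta\log^{1/3}(1/r)$ and $\gamma_r=\gamma\log^{1/2}(1/r)$,
\[
\frac14\,\omega_\X\Big(\frac{\delta_r}{13},\frac{\gamma_r}{13}\Big)\ \le\ T_\X(K,\rho,r)\ \le\ \kappa\,\omega_\X(C\delta_r,C\kappa\gamma_r).
\]
\end{thm}
\begin{proof}
See Sections~\ref{sec:lower} and~\ref{sec:upper}.
\end{proof}

Confidence $1-r$ thus has the effect of dividing the sample size by $\log(1/r)$, although only second moments are assumed.

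\section{Rates on Particular Sets}\label{sec:sets}

Each named set below stands for any scaled copy of diameter at most $1/2$. Symmetric matrices carry the Frobenius norm.

\begin{thm}\label{thm:sets}
Suppose that A.1--A.3 hold and $\delta\le\delta_0(\X,\kappa)$. With implied constants that depend only on $\X$ and $\kappa$, the risk $R=R_\X(K,\rho)$ satisfies the following.
\begin{enumerate}
\item[(a)] For every $\X$, $\ \delta^2\log^{2/3}(e\gamma/\delta)\lesssim R\lesssim\gamma\delta$.
\item[(b)] For a polytope, or a convex body whose unit normal is unique and Lipschitz on the boundary, $R\asymp\delta^2\log^{2/3}(e\gamma/\delta)$.
\item[(c)] For an $\ell_q$ ball with $1<q<2$ and $d\ge2$, $\ R\asymp\min\{\delta^q,\gamma\delta\}$.
\item[(d)] For the matrices $\{x\succeq0:\tr x=1\}$ of order at least $3$, $\ R\asymp\min\{\delta^{4/3},\gamma\delta\}$.
\item[(e)] For $\{x\in[-1,1]^3:\|x\|^2\le2\}$, $\ R\asymp\gamma\delta=\rho^{1/3}K^{-5/6}$.
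\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{sec:geom}.
\end{proof}

At $K\rho^2=1$ both sides of (a) equal $1/K$. Since $R$ is nondecreasing in $\rho$, restarting SGD at every step \cite{RSS} is optimal in order when $K\rho^2\ge1$ and $K$ is large.

Solving for $K$ shows how much of the sample size $1/\epsilon$ can be saved. Put $u=\rho/\sqrt\epsilon$, and let $u$ and $\epsilon$ be sufficiently small. The least budget that meets the mean criterion at all late times has order
\[
1+\frac{u\log(1/u)}{\epsilon}\quad\text{in case (b)},\qquad\qquad 1+\frac{u^{2/5}}{\epsilon}\quad\text{in case (e)}.
\]

The constant in (b) must depend on the polytope. Although A.2 does not involve the dimension, a box of high enough dimension has the worst rate.

\begin{thm}\label{thm:cube}
Suppose that A.1--A.3 hold and $\X=[0,a]^d$ with $a\ge C_\kappa\delta\log^{1/3}(e/\delta)$. Then
\[
R_\X(K,\rho)\asymp\min\Big\{\gamma\delta,\ d\,\delta^2\log^{2/3}\Big(e+\frac{\gamma}{d\delta}\Big)\Big\},
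\]
where $C_\kappa$ and the implied constants depend only on $\kappa$.
\end{thm}

Finally, we can list all exponents that arise from polynomial constraints.

\begin{cor}\label{cor:semi}
Under A.1--A.3 with $\kappa$ fixed, if $\X$ is semialgebraic then $\lim_{\rho\to0}\log R_\X(1,\rho)/\log\rho$ exists. The values taken by this limit are exactly the rational numbers in $[1/3,2/3]$.
\end{cor}

Both statements are proved in Section~\ref{sec:geom}.

\section{Conclusion}

When only the minimizers are known to move slowly, the value of past samples depends on the geometry of the constraint set. For a known drift bound and bounded condition number, we have characterized this dependence and computed it for several common sets.

The dependence on $\kappa$ is not claimed to be sharp, and the output rule for a general set is not claimed to be efficiently computable. The lower bounds concern the worst time step and a budget imposed at each step. Time-averaged risk, budgets that can be saved across steps, and matching upper bounds for unknown $\rho$ are not treated here.

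\begin{thebibliography}{99}
\small
\bibitem{WVN} C.~Wilson, V.~V. Veeravalli, and A.~Nedi\'c, ``Adaptive sequential stochastic optimization,'' arXiv:1610.01970, 2016.
\bibitem{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan, ``Making gradient descent optimal for strongly convex stochastic optimization,'' in \emph{ICML}, 2012.
\bibitem{CDH} J.~Cutler, D.~Drusvyatskiy, and Z.~Harchaoui, ``Stochastic optimization under distributional drift,'' \emph{J. Mach. Learn. Res.}, vol.~24, 2023.
\bibitem{BGZ} O.~Besbes, Y.~Gur, and A.~Zeevi, ``Non-stationary stochastic optimization,'' \emph{Oper. Res.}, vol.~63, 2015.
\bibitem{SHW} S.~Sahu, C.~J. Hogan, and M.~T. Wells, ``On the provable suboptimality of momentum SGD in nonstationary stochastic optimization,'' arXiv:2601.12238.
\bibitem{MBD} L.~Madden, S.~Becker, and E.~Dall'Anese, ``Bounds for the tracking error of first-order online optimization methods,'' arXiv:2003.02400.
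\bibitem{Kho} S.~Khodadadian, ``Stochastic tracking of drifting affine fixed points,'' arXiv:2610.25699.
\bibitem{DR} Y.~Demidovich and P.~Richt\'arik, ``Drift, computation, and prediction: Toward an optimization foundation for continual learning,'' arXiv:2612.43520.
\bibitem{DuchiRuan} J.~Duchi and F.~Ruan, ``Asymptotic optimality in stochastic optimization,'' \emph{Ann. Statist.}, vol.~49, 2021.
\bibitem{Kha} K.~Khamaru, ``Stochastic optimization with constraints: A non-asymptotic instance-dependent analysis,'' arXiv:2404.00042.
\bibitem{DL} D.~Donoho and R.~Liu, ``Geometrizing rates of convergence, II,'' \emph{Ann. Statist.}, vol.~19, 1991.
\bibitem{ZCDL} Y.~Zhu, S.~Chatterjee, J.~Duchi, and J.~Lafferty, ``Local minimax complexity of stochastic convex optimization,'' in \emph{NIPS}, 2016.
\bibitem{DLLO} L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~Oliveira, ``Sub-Gaussian mean estimators,'' \emph{Ann. Statist.}, vol.~44, 2016.
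\bibitem{NNTJ} A.~Nazin, A.~Nemirovsky, A.~Tsybakov, and A.~Juditsky, ``Algorithms of robust stochastic optimization based on mirror descent method,'' \emph{Autom. Remote Control}, vol.~80, 2019.
\bibitem{GDG} E.~Gorbunov, M.~Danilova, and A.~Gasnikov, ``Stochastic optimization with heavy-tailed noise via accelerated gradient clipping,'' in \emph{NeurIPS}, 2020.
\bibitem{Cat} O.~Catoni, ``Challenging the empirical mean and empirical variance: A deviation study,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~48, 2012.
\bibitem{NY} A.~Nemirovsky and D.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{HS} D.~Hsu and S.~Sabato, ``Loss minimization and parameter estimation with heavy tails,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{Lep} O.~Lepskii, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol.~35, 1991.
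\bibitem{Rado} R.~Rado, ``A theorem on general measure,'' \emph{J. London Math. Soc.}, vol.~21, 1946.
\bibitem{KCG} E.~Kaufmann, O.~Capp\'e, and A.~Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{J. Mach. Learn. Res.}, vol.~17, 2016.
\bibitem{Hof} A.~Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, 1952.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}

\section{Proofs of the Lower Bounds}\label{sec:lower}

All instances in this section use the loss $\frac12\|x-z\|^2$. At each time, $z$ has total variance at most $1/4$ and mean $y-g/4$ for some $(y,g)\in\Gamma$. Then
\[
\E\|x-z\|^2\le(3/4)^2+1/4<1\qquad\text{for }x\in\X,
\]
so A.1 and A.2 hold. The minimizer over $\X$ is $y$, and the excess risk of $x$ is at least $\frac14L(x;(y,g))$.

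\subsection{Mean Criterion}

Fix an algorithm with budget $K$ and a pair $p_0=(y_0,g_0)\in\Gamma$. We build one instance in stages, each of which ends with the minimizer at $y_0$. Suppose that the instance has been fixed up to some time, and let $N=\lceil1/\rho\rceil$.

\medskip\noindent\emph{Step 1: a time preceded by few samples.}
Continue the instance forever with $z\equiv y_0$, and let $K_j^0$ be the resulting sample sizes. By the budget condition there is a time $n_1$, beyond the part already fixed, such that $\E[K_j^0]\le2K$ for $j>n_1$. Call a time $n\in(n_1+N,n_1+2N]$ \emph{heavy} if
\[
\sum_{i=1}^wK^0_{n-i}>16Kw\qquad\text{for some }1\le w\le N.
\]
Take the largest heavy $n$ with its $w$, discard the times $n-w+1,\dots,n$, and repeat. The selected windows $[n-w,n-1]$ are disjoint, so the number of heavy times is at most $(16K)^{-1}\sum_{j=n_1+1}^{n_1+2N}K_j^0$. This has mean at most $N/4$. Hence some deterministic $n$ is heavy with probability at most $1/4$. Fix this $n$.

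\medskip\noindent\emph{Step 2: the reference instance.}
Change the samples at time $n$ to $z\equiv y_0-g_0/4$. This changes neither the minimizer nor the run before time $n$. Let $\theta_j^0$ be the value of $z$ at time $j$ in this reference instance, and let $K_n^0$ and $x_n^0$ be the sample size and output at time $n$.

If $\E[K_n^0]>2K$, adopt the reference instance through time $n$, call the stage \emph{costly}, and end it. Otherwise the event
\[
\mathcal E=\{n\text{ is not heavy and }K_n^0\le8K\}
\]
has probability at least $1/2$.

\medskip\noindent\emph{Step 3: an alternative for each $p=(y,g)\in\Gamma$.}
Put $s=\|y-y_0\|$. For $1\le i\le N$, let $\Delta_{n-i}$ be the vector of length $(s-i\rho)_+$ in the direction of $y-y_0$. Let $\Delta_n=y-y_0-(g-g_0)/4$. At times $j\in[n-N,n]$ the alternative draws
\[
z=\theta_j^0+\frac{\xi}{\pi_j}\Delta_j,\qquad \xi\sim\text{Bernoulli}(\pi_j),\qquad\pi_j=\frac{4\|\Delta_j\|^2}{1+4\|\Delta_j\|^2},
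\]
with $z=\theta_j^0$ if $\Delta_j=0$. The mean is $\theta_j^0+\Delta_j$ and the variance is at most $1/4$. The minimizer travels from $y_0$ to $y$ along a segment at speed at most $\rho$, arriving at time $n$. Afterwards we return it to $y_0$ at speed at most $\rho$, using noiseless samples.

Couple the two runs by sharing the algorithm's randomness and the samples of earlier stages. They agree through time $n$ if $\xi=0$ for each of the first $K_j^0$ samples at every $j\in[n-N,n]$. Given the reference run, this has probability
\[
\prod_j(1-\pi_j)^{K_j^0}\ge\exp\Big\{-4\sum_jK_j^0\|\Delta_j\|^2\Big\}.
\]
Write $a=s/\delta$ and $b=\|g-g_0\|/\gamma$. The sequence $(s-i\rho)_+^2$ is nonincreasing in $i$, so on $\mathcal E$ summation by parts gives
\[
\sum_{i=1}^NK_{n-i}^0\|\Delta_{n-i}\|^2\le16K\sum_{i\ge1}(s-i\rho)_+^2\le\frac{16Ks^3}{3\rho}=\frac{16}3a^3.
\]
Also $K_n^0\|\Delta_n\|^2\le16Ks^2+b^2\le16a^2+b^2$ on $\mathcal E$, because $\delta\le\gamma$. Since $64a^2\le1+512a^3$, we obtain
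\begin{equation}\label{eq:couple}
\PP\{\text{the runs agree}\mid\text{reference run}\}\ge\exp\{-1-D_{\delta/9,\gamma/9}(p,p_0)\}\qquad\text{on }\mathcal E.
\end{equation}

\medskip\noindent\emph{Step 4: choice of the alternative.}
Let $\bar x=\E[x_n^0\mid\mathcal E]\in\X$, which does not depend on $p$. The function $L(\cdot\,;p)$ is convex and nonnegative on $\X$. By \eqref{eq:couple} and Jensen's inequality, the mean excess risk at time $n$ under the alternative $p$ is at least
\[
\frac1{8e}L(\bar x;p)\,e^{-D_{\delta/9,\gamma/9}(p,p_0)}.
\]
Adopt the alternative that maximizes this expression, and end the stage.

The stages together define a single instance. By the budget condition, only finitely many of them are costly. If $p_0$ attains the outer maximum in $\Omega_\X(\delta/9,\gamma/9)$, the mean excess risk is therefore at least $\Omega_\X(\delta/9,\gamma/9)/(8e)$ infinitely often. This is the lower bound of Theorem~\ref{thm:mean}.\qed

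\subsection{IHP Criterion and Gaussian Noise}

By the centerpoint theorem \cite{Rado}, every probability law on $\X$ has a point $\bar x\in\X$ such that each closed half-space containing $\bar x$ has mass at least $1/(d+1)$. By convexity, the set $\{x:L(x;p)\ge L(\bar x;p)\}$ then has mass at least $1/(d+1)$ for every $p$.

For Theorem~\ref{thm:ihp}, let $\bar x$ in Step 4 be a centerpoint of the law of $x_n^0$ given $\mathcal E$. Choose $p$ to maximize $L(\bar x;p)$ subject to $D_{\delta_r/13,\gamma_r/13}(p,p_0)\le1$. This constraint implies $D_{\delta/9,\gamma/9}(p,p_0)\le\frac12\log(1/r)$. By \eqref{eq:couple}, the excess risk is at least $\frac14L(\bar x;p)$ with probability at least
\[
\frac{\sqrt r}{2e(d+1)}\ge\frac{3r}{e}>r.
\]
This happens in infinitely many stages. Taking the supremum over $p_0$ proves the lower bound.

For Gaussian noise, use samples with the same means as above and covariance $I/(4d)$, in both the reference and the alternative instances. Let $\bar x$ be a centerpoint of the law of $x_n^0$, and let $F=\{L(x_n;p)\ge L(\bar x;p)\}$. Write $\PP_0$ and $\PP_p$ for the laws of the two runs through time $n$. In a stage that is not costly, Wald's identity and data processing (see \cite[Lemma~1]{KCG}) give
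\[
\PP_0(F)\log\frac1{\PP_p(F)}-\log2\le\mathrm{KL}(\PP_0\|\PP_p)=2d\sum_j\E[K_j^0]\,\|\Delta_j\|^2\le Cd\big(1+D_{\delta,\gamma}(p,p_0)\big).
\]
Since $\PP_0(F)\ge1/(d+1)$, it follows that $\PP_p(F)\ge\exp\{-Cd^2(1+D_{\delta,\gamma}(p,p_0))\}$. The mean excess risk is at least $\frac14L(\bar x;p)\PP_p(F)$, and we finish as in Step 4.\qed

\section{Proofs of the Upper Bounds}\label{sec:upper}

We need an estimate of $p_n$ whose tails match $D_{\delta,\gamma}$ at all scales. The first lemma is a standard way of merging estimates made at different scales \cite{Lep,DLLO}.

\begin{lem}\label{lem:merge}
Let $q\in\{2,3\}$ and $\alpha>0$. Suppose that $v_1,\dots,v_J$ satisfy $\PP\{\|v_j-v\|>j\alpha\}\le Ae^{-j^q}$, and that $\|v_J-v\|\le J\alpha$ surely. Then some function $\hat v$ of $v_1,\dots,v_J$ and $\alpha$ satisfies
\[
\E\exp\big\{(\|\hat v-v\|/12\alpha)^q\big\}\le2+2A.
\]
\end{lem}
\begin{proof}
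Let $j^*$ be the least index such that the closed balls $B(v_i,i\alpha)$, $j^*\le i\le J$, have a common point, and put $\hat v=v_{j^*}$. If $j\le J$ and $v$ lies in all the balls with $i\ge j$, then $j^*\le j$ and $\|\hat v-v\|\le3j\alpha$. Hence $\PP\{\|\hat v-v\|>3j\alpha\}\le2Ae^{-j^q}$ for every $j\ge1$. The expectation is thus at most $e^{1/16}+2A\sum_{j\ge1}e^{-3j^q/4}$.
\end{proof}

\subsection{Estimating the Minimizer}

We spend $k=\lceil K/2\rceil$ samples of each step on SGD, and number these samples $i=1,2,\ldots$ across all steps. Put $\eta=(\rho/k)^{2/3}$, so that
\[
\eta k\le1,\qquad\rho^2=\eta^3k^2,\qquad\delta\le\sqrt\eta\le2^{1/3}\delta.
\]
Start from any $w_1\in\X$ and $b_1=1$. With $\tilde g_i$ the stochastic gradient returned at $w_i$, set
\begin{equation}\label{eq:sgd}
h_i=\tilde g_i\min\Big\{1,\frac{\sqrt{b_i/\eta}}{\|\tilde g_i\|}\Big\},\qquad
w_{i+1}=\Pi_\X[w_i-\eta h_i],\qquad
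b_{i+1}=\frac{b_i+\eta-\eta\|h_i\|^2/4}{1+\eta}.
\end{equation}
By induction, $\eta\|h_i\|^2\le b_i$ and $\eta/2\le b_i\le1$. Let $e_i$ be $w_i$ minus the minimizer of the function being sampled, and let $\E_i$ denote expectation given the history before sample $i$. With $\mu=1/1600$ and $j_i=(i-1)\bmod k$, define
\[
W_i=8+b_i+\eta j_i,\qquad Z_i=\frac{\|e_i\|^2}\eta+100,\qquad\Psi_i=\frac12\Big(\mu W_iZ_i+\log\frac1{b_i}\Big)\ge0.
\]
In the weight $W_i\in[8,10]$, the term $b_i$ pays for large gradients and the term $\eta j_i$ pays for the move of the minimizer at the end of a step.

\begin{lem}\label{lem:pot}
For every $i$, $\ \E_i\,e^{\Psi_{i+1}}\le\exp\{(1-\eta/5)\Psi_i-3\mu\|e_i\|^2+2\eta\}$.
\end{lem}
\begin{proof}
Drop the index $i$ from $W,Z,h,b$. Put $a=\|e_i\|^2$ and $\beta=\eta/b\le2$.

\emph{The move of the minimizer.} Let $v=\|e_i-\eta h\|$, $W'=8+b_{i+1}+\eta(j_i+1)\le10$ and $Z'=v^2/\eta+100$. We claim that $W_{i+1}Z_{i+1}\le W'Z'$. If $j_i<k-1$, this holds because projection is nonexpansive. If $j_i=k-1$, then $W'=W_{i+1}+\eta k$ and $\|e_{i+1}\|\le v+\rho$. Young's inequality gives
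\[
W_{i+1}(v+\rho)^2\le W'v^2+\frac{W_{i+1}W'\rho^2}{\eta k}\le W'v^2+100\eta^2k.
\]
Dividing by $\eta$ and adding $100W_{i+1}$ proves the claim.

\emph{The gradient step.} Since $\eta\|h\|^2\le1$, we have $Z/2\le Z'\le2Z$. Also $W'\le W+2\eta-\eta\|h\|^2/4$. Therefore $W'Z'\le WZ'+4\eta Z-\eta Z\|h\|^2/8$. Substituting $Z'=Z-2\ip h{e_i}+\eta\|h\|^2$ and $\eta Z=a+100\eta$, and using $W\le100/8$, gives
\begin{equation}\label{eq:incr}
W_{i+1}Z_{i+1}-WZ\le-2W\ip h{e_i}-\tfrac18a\|h\|^2+4a+400\eta.
\end{equation}
Clipping at level $\tau=\beta^{-1/2}$ changes the mean by at most $\E_i(\|\tilde g_i\|-\tau)_+\le\E_i\|\tilde g_i\|^2/(4\tau)\le\sqrt\beta/4$. Strong convexity and optimality of the minimizer give $\ip{\E_i\tilde g_i}{e_i}\ge a$. Hence
\[
\ip{\E_ih}{e_i}\ge a-\sqrt{a\beta}/4\ge(7a-\beta)/8.
\]
Let $Y=-2\mu W\ip h{e_i}$. Then $Y^2/2\le\mu a\|h\|^2/8$ and $\E_iY\le\mu(-14a+3\beta)$. We have $\E_i\|h\|^2\le1$, and $e^{Y-Y^2/2}\le1+Y+Y^2/2$ for all real $Y$. So \eqref{eq:incr} yields
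\begin{equation}\label{eq:partone}
\E_i\,e^{\mu(W_{i+1}Z_{i+1}-WZ)}\le\exp\{-9\mu a+3\mu\beta+\eta/4\}.
\end{equation}

\emph{The threshold.} Let $\chi=\beta\|h\|^2\in[0,1]$, so that $\E_i\chi\le\beta$. Then
\[
\frac b{b_{i+1}}=\frac{1+\eta}{1+\beta-\chi/4}\le\frac{(1+\eta)(1+\chi/3)}{1+\beta}.
\]
Since $\beta\le2$, this gives $\E_i[b/b_{i+1}]\le e^{\eta-2\beta/9}$.

Combining the last bound with \eqref{eq:partone} by the Cauchy--Schwarz inequality, we get
\[
\E_i\,e^{\Psi_{i+1}-\Psi_i}\le\exp\{-4\mu a-\beta/10+\eta\}.
\]
Finally, $\log(1/b)\le1/b$ and $W\le10$ give $\eta\Psi_i/5\le\mu a+\beta/10+\eta/16$. The lemma follows.
\end{proof}

\begin{lem}\label{lem:min}
For $n\ge C/\rho$, the iterates \eqref{eq:sgd} through step $n$ determine a point $\hat y\in\X$ such that $\E\exp\{c(\|\hat y-x_n^*\|/\delta)^3\}\le C$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:pot} and Jensen's inequality, $\log\E e^{\Psi_{i+1}}\le(1-\eta/5)\log\E e^{\Psi_i}+2\eta$. Since $\Psi_1\le1/\eta$, we have $\log\E e^{\Psi_i}\le11$ for all $i\ge i_0\triangleq1+\lceil(5/\eta)\log(1/\eta)\rceil$. Iterating Lemma~\ref{lem:pot} over any window $I$ of $N$ consecutive indices beyond $i_0$, and using $\Psi_i\ge0$, gives
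\begin{equation}\label{eq:window}
\E\exp\Big\{3\mu\sum_{i\in I}\|e_i\|^2\Big\}\le e^{11+2\eta N}.
\end{equation}

For $1\le j\le J=\lceil\eta^{-1/2}\rceil$, let $v_j$ be the average of the last $N_j=\lceil j/\eta\rceil$ query points, ending with $w_{nk}$. These windows lie beyond $i_0$ when $nk\ge C\eta^{-3/2}$, that is, when $n\ge C/\rho$. By \eqref{eq:window}, the average of $\|e_i\|^2$ over the $j$th window exceeds $1600j^2\eta$ with probability at most
\[
e^{11+(2-3j^2)\eta N_j}\le e^{11-j^3}.
\]
Every minimizer in this window is within $\rho N_j/k\le2j\sqrt\eta$ of $x_n^*$. Thus $\PP\{\|v_j-x_n^*\|>42j\sqrt\eta\}\le e^{11-j^3}$. Since $42J\sqrt\eta\ge\diam(\X)$, Lemma~\ref{lem:merge} applies with $q=3$, and its output is one of the $v_j\in\X$.
\end{proof}

\subsection{Estimating the Gradient and Choosing the Output}

The remaining $k'=\lfloor K/2\rfloor$ queries of step $n$ are made at $\hat y$. Condition on the past. For each $j$ with $j^2\le k'$, form $j^2$ block means, each from $\lfloor k'/j^2\rfloor\ge K/(6j^2)$ samples. By Chebyshev's inequality, a block mean is farther than $15j\gamma$ from $\nabla f_n(\hat y)$ with probability at most $1/36$. So more than half of the block means are within this distance, except with probability $2^{j^2}36^{-j^2/2}\le e^{-j^2}$.

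Let $v_j$ be the block mean that is the center of the smallest ball containing more than half of the block means. On the event just described, $\|v_j-\nabla f_n(\hat y)\|\le45j\gamma$. For the least $J$ with $J^2>k'$, put $v_J=0$; its error is at most $1\le45J\gamma$. Lemma~\ref{lem:merge} with $q=2$ now gives $\hat g$ with
\[
\E\big[\exp\{c(\|\hat g-\nabla f_n(\hat y)\|/\gamma)^2\}\bigm|\hat y\big]\le C.
\]

Write $D=D_{\delta,\kappa\gamma}$ and $\hat p=(\hat y,\hat g)$. Since $\|\nabla f_n(\hat y)-\nabla f_n(x_n^*)\|\le\kappa\|\hat y-x_n^*\|$ and $\delta\le\gamma$,
\[
D(\hat p,p_n)\le2+3(\|\hat y-x_n^*\|/\delta)^3+2(\|\hat g-\nabla f_n(\hat y)\|/\gamma)^2.
\]
Fix a finite subset of $\Gamma$ that contains a point with $D\le1$ from each point of $\Gamma$, and let $p_0$ be its member that minimizes $D(\cdot,\hat p)$. The function $D$ obeys the triangle inequality up to a factor $4$, so $D(p_0,p_n)\le16+20D(\hat p,p_n)$. Together with Lemma~\ref{lem:min}, this gives
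\begin{equation}\label{eq:local}
\E\,e^{cD(p_0,p_n)}\le C.
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:mean} and~\ref{thm:ihp}]
Choose $C_1\ge1$ with $C_1^{-2}\le c$, where $c$ is the constant in \eqref{eq:local}. Output a point $x_n$ that attains the minimum in the definition of $\Omega_\X(C_1\delta,C_1\kappa\gamma)$ for this $p_0$. Then
\[
L(x_n;p_n)\le\Omega_\X(C_1\delta,C_1\kappa\gamma)\,e^{cD(p_0,p_n)}.
\]
Theorem~\ref{thm:mean} follows from \eqref{eq:sandwich} and \eqref{eq:local}.

For Theorem~\ref{thm:ihp}, Markov's inequality and \eqref{eq:local} show that $D_{C\delta_r,C\kappa\gamma_r}(p_n,p_0)\le1$ with probability at least $1-r$, if $C$ is large enough. Output a point that attains the minimum in the definition of $\omega_\X(C\delta_r,C\kappa\gamma_r)$ for this $p_0$, and apply \eqref{eq:sandwich}.
\end{proof}

\section{Proofs for Particular Sets}\label{sec:geom}

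The rates in Theorems~\ref{thm:sets} and~\ref{thm:cube} change by constant factors when $\delta$ and $\gamma$ do. By Theorem~\ref{thm:mean}, it suffices to bound $\Omega=\Omega_\X(\delta,\gamma)$ for small $\delta$, from above when $\delta\le\gamma\le C\kappa$ and from below when $\delta\le\gamma\le1$. Definition \eqref{eq:modulus} makes sense for a set of any diameter, and
\[
a^2\Omega_\X(\delta,\gamma)\le\Omega_{a\X}(a\delta,\gamma)\le a\,\Omega_\X(\delta,\gamma)\qquad\text{for }0<a\le1.
\]
So for Theorem~\ref{thm:sets} we may work with the unscaled sets.

\subsection{Upper Bounds on the Modulus}

Write $s=\|y-y_0\|$ and $v=\|g-g_0\|$, and let $1\le q\le2$. Suppose that for every $p_0\in\Gamma$ there is an $x\in\X$ such that
\[
\|x-y_0\|\le B_0\qquad\text{and}\qquad\ip g{x-y}\le B_1s^q+B_2\,vs\,\mathbf 1\{s>H\}\quad\text{for all }(y,g)\in\Gamma.
\]
We have $\frac12\|x-y\|^2\le B_0^2+s^2$. The functions $t^qe^{-t^3}$, $te^{-t^2}$ and $te^{-t^3/2}$ are at most one for $t\ge0$. It follows that
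\begin{equation}\label{eq:round}
\Omega\le B_0^2+\delta^2+B_1\delta^q+B_2\gamma\delta\,e^{-H^3/(2\delta^3)}.
\end{equation}

\emph{Any set.} Take $x=y_0$ and $H=0$. Since $\ip{g_0}{y_0-y}\le0$,
\begin{equation}\label{eq:stay}
\ip g{y_0-y}\le\ip{g-g_0}{y_0-y}\le vs.
\end{equation}
Thus $\Omega\le2\gamma\delta$.

\emph{Polytopes.} Let $H^3=2\delta^3\log(e\gamma/\delta)$. Describe $\X$ by finitely many linear inequalities with unit normals, and let $I$ be the set of those with slack at most $H$ at $y_0$. If a set of inequalities is not simultaneously tight anywhere in $\X$, its largest slack has a positive minimum over $\X$. Hence, for $H$ below a constant depending on $\X$, the face on which all of $I$ is tight is nonempty. Hoffman's bound \cite{Hof} says that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation. It gives a point $x$ of this face with $\|x-y_0\|\lesssim H$.

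If $s\le H$, every inequality tight at $y$ belongs to $I$. The vector $g$ is a combination of their normals, so $\ip g{x-y}=0$. In particular $\ip{g_0}{x-y_0}=0$, which implies $\ip{g_0}{x-y}\le0$ for all $y\in\X$. So if $s>H$, then $\ip g{x-y}\le v\|x-y\|\lesssim vs$. By \eqref{eq:round}, $\Omega\lesssim H^2$.

\emph{Smooth boundaries.} Suppose that the inward unit normal $\nu$ is H\"older continuous of order $q-1$, with $1<q\le2$. This covers the $\ell_q$ ball and the second case of (b). Keep the same $H$. If $y_0$ is farther than $H$ from the boundary, take $x=y_0$. Then $g=0$ when $s\le H$, and \eqref{eq:stay} applies when $s>H$.

Otherwise let $x$ be a boundary point nearest to $y_0$. If $g\ne0$, then $y$ is on the boundary, so $\|x-y\|\le2s$ and
\[
\ip g{x-y}\le\ip{\nu(y)}{x-y}\le\ip{\nu(y)-\nu(x)}{x-y}\lesssim s^q.
\]
Thus $\Omega\lesssim H^2+\delta^q$. For $q<2$ the second term dominates.

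\emph{Semidefinite matrices.} Let the order be $\ell$, and take $H=\delta^{2/3}\le1/(2\ell)$. Obtain $x$ from $y_0$ by setting the eigenvalues below $H$ to zero and rescaling to unit trace. Then $\|x-y_0\|\le2\ell H$ and $x\preceq(2/H)y_0^2$. For $(y,g)\in\Gamma$, the matrix $P=g-\lambda_{\min}(g)I$ satisfies $0\preceq P\preceq2I$ and $Py=0$. Therefore
\[
\ip g{x-y}=\ip Px\le\frac2H\tr(y_0Py_0)=\frac2H\tr\big((y_0-y)P(y_0-y)\big)\le\frac{4s^2}H.
\]
By \eqref{eq:round}, $\Omega\lesssim H^2+\delta^2/H\lesssim\delta^{4/3}$.

\emph{The cube $[0,a]^d$.} Let $\Lambda=\gamma/(d\delta)$ and $H^3=2\delta^3\log(e+\Lambda)$. The hypothesis of Theorem~\ref{thm:cube} ensures $a>2H$. Obtain $x$ by moving each coordinate of $y_0$ that is within $H$ of an endpoint to that endpoint. Then $\|x-y_0\|\le\sqrt d\,H$.

Coordinate $i$ contributes to $\ip g{x-y}$ only if $y_i$ is an endpoint and $x_i\ne y_i$. In that case $|y_i-y_{0,i}|>H$, so $|x_i-y_i|\le2|y_i-y_{0,i}|$. Moreover $g_ig_{0,i}\le0$, so $|g_i|\le|g_i-g_{0,i}|$. Hence $\ip g{x-y}\le2vs\,\mathbf 1\{s>H\}$, and \eqref{eq:round} gives $\Omega\le CdH^2$.

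\subsection{Lower Bounds on the Modulus}

\emph{The cube $[0,a]^d$.} Let $H^3=\frac12\delta^3\log(e+\Lambda)$, $y_0=(H,\dots,H)$ and $p_0=(y_0,0)$. Let $\mathsf e_i$ be the $i$th coordinate vector. If all coordinates of $x$ are at most $H/2$, then $L(x;p_0)\ge dH^2/8$. If $x_i>H/2$, the pair $p=(y_0-H\mathsf e_i,\gamma\mathsf e_i)\in\Gamma$ has $L(x;p)\ge\gamma H/2$ and $D_{\delta,\gamma}(p,p_0)=1+H^3/\delta^3$. Thus
\begin{equation}\label{eq:cubelow}
\Omega\ge\min\Big\{\frac{dH^2}8,\ \frac{\gamma H}{2e\sqrt{e+\Lambda}}\Big\}.
\end{equation}
For $\Lambda\le1$ both terms are at least $c\gamma\delta$. For $\Lambda\ge1$ the second is at least $cd\delta^2\sqrt\Lambda$, and hence at least $cdH^2$. This completes the proof of Theorem~\ref{thm:cube}.

\emph{Any set.} Let $y,y'\in\X$ realize the diameter, and let $\nu$ be the unit vector from $y$ toward $y'$. Then $p=(y,\gamma\nu)\in\Gamma$. Take $p_0=(y+H\nu,0)$ and apply the preceding argument to the single coordinate $\ip\nu{x-y}$. This gives \eqref{eq:cubelow} with $d=1$ and $\Lambda=\gamma/\delta\ge1$, which is the lower bound in (a) and (b).

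\medskip
The remaining bounds use two pairs. Suppose that $p_\pm=(y_\pm,g_\pm)\in\Gamma$ satisfy
\begin{equation}\label{eq:two}
\|y_+-y_-\|\lesssim\delta,\qquad\|g_+-g_-\|\lesssim\delta^{q-1},\qquad\min_{x\in\X}\big[L(x;p_+)+L(x;p_-)\big]\gtrsim\delta^q.
\end{equation}
Multiply both $g_\pm$ by $\lambda=\min\{1,\gamma\delta^{1-q}\}$. The new pairs lie in $\Gamma$, their losses are at least $\lambda$ times the old ones, and $D_{\delta,\gamma}$ between them is bounded. Taking one of them as $p_0$ gives $\Omega\gtrsim\lambda\delta^q=\min\{\delta^q,\gamma\delta\}$.

\emph{The $\ell_q$ ball.} With $\sigma=(1-\delta^q)^{1/q}$, take
\[
y_\pm=(-\sigma,\pm\delta,0,\dots,0),\qquad g_\pm=\tfrac12(\sigma^{q-1},\mp\delta^{q-1},0,\dots,0).
\]
These pairs lie in $\Gamma$ by H\"older's inequality. The two linear terms add up to $1+\sigma^{q-1}x_1\ge1-\sigma^{q-1}\ge(1-1/q)\delta^q$. So \eqref{eq:two} holds.

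\emph{Semidefinite matrices.} Let $H=\delta^{2/3}\le1/2$ and $\sin\theta=\delta^{1/3}$. Put $u_\pm=\cos\theta\,\mathsf e_1\pm\sin\theta\,\mathsf e_2$ and $w_\pm=\mp\sin\theta\,\mathsf e_1+\cos\theta\,\mathsf e_2$, and take
\[
y_\pm=Hu_\pm u_\pm^\top+(1-H)\mathsf e_3\mathsf e_3^\top,\qquad g_\pm=w_\pm w_\pm^\top.
\]
These pairs lie in $\Gamma$ because $g_\pm\succeq0$ and $g_\pm y_\pm=0$. They satisfy $\|y_+-y_-\|\lesssim\delta$ and $\|g_+-g_-\|\lesssim\delta^{1/3}$. The linear terms add up to $2(x_{11}\sin^2\theta+x_{22}\cos^2\theta)\ge2Hx_{11}$, which is at least $H^2/2$ if $x_{11}\ge H/4$. If $x_{11}<H/4$, the quadratic terms add up to at least $H^2/16$, since $(y_\pm)_{11}\ge H/2$. So \eqref{eq:two} holds with $q=4/3$.

\emph{The cube intersected with the ball.} With $\zeta=\sqrt{2\delta-\delta^2}$, take
\[
y_+=(1,1-\delta,\zeta),\quad g_+=-\mathsf e_1,\qquad\quad y_-=(1-\delta,1,\zeta),\quad g_-=-\mathsf e_2.
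\]
The two points are $\sqrt2\,\delta$ apart. Their faces meet only at $(1,1,0)$, which is at distance of order $\sqrt\delta$ from both. On $\X$ we have $x_3^2\le2-x_1^2-x_2^2\le2(2-x_1-x_2)$, and therefore
\[
L(x;p_+)+L(x;p_-)\ge(2-x_1-x_2)+(x_3-\zeta)^2\ge\tfrac12x_3^2+(x_3-\zeta)^2\ge\frac{\zeta^2}3\ge\frac\delta3.
\]
So \eqref{eq:two} holds with $q=1$. This completes the proof of Theorem~\ref{thm:sets}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:semi}]
Define
\[
\phi(\delta)=\sup_{y_0\in\X}\ \min_{x\in\X}\ \max\{L(x;(y,g)):(y,g)\in\Gamma,\ \|y-y_0\|\le\delta\}.
\]
For small $\delta$ we have $\delta^2/8\le\phi(\delta)\le2\delta$: use two pairs with $g=0$ for the first inequality and $x=y_0$ for the second. By the Tarski--Seidenberg theorem $\phi$ is semialgebraic, and a positive semialgebraic function is asymptotic at $0$ to a constant times a rational power \cite{BCR}. Hence $\phi(\delta)\asymp\delta^q$ for a rational $q\in[1,2]$.

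Taking $g_0=0$ in \eqref{eq:modulus} for the lower bound, and using $L\le1$ for the upper bound, gives
\[
e^{-1-1/\gamma^2}\phi(\delta)\le\Omega_\X(\delta,\gamma)\le\phi\big(\delta(2\log(1/\delta))^{1/3}\big)+\delta^2.
\]
By Theorem~\ref{thm:mean} with $K=1$, the limit exists and equals $q/3$. Parts (b), (c) and (e) of Theorem~\ref{thm:sets} realize every rational $q\in[1,2]$, since an $\ell_q$ ball with rational $q$ is semialgebraic.
\end{proof}

\end{document}
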